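# A sharp convergence rate for a Barzilai-Borwein type method on convex and hidden convex composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonmonotone Barzilai-Borwein (BB) type method of Huang and Liu for minimizing on $\mathbb R^n$ the sum of a function with Lipschitz gradient and a convex function. Its objective errors $r_k$ are known to be $O(1/k)$ when the smooth term is convex and the initial level set is bounded. We assume only that a minimizer exists and that the sum is convex, possibly after a bi-Lipschitz change of variables, and we prove that $\sum_k\sqrt{r_k/k}<\infty$. Hence $r_k=o(1/k)$, and $r_k=o(1/(k\log^2k))$ outside a set of indices of logarithmic density zero. For $n\ge2$ the summability condition is exact. Every positive nonincreasing sequence that satisfies it lies below the errors of a run on a smooth convex function, in which neither the safeguards nor the line search alters a BB step. The bound on the series necessarily depends on $n$.

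**Keywords** Barzilai-Borwein method · Nonmonotone line search · Sublinear convergence · Hidden convexity

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+h(x),\tag{1}$$

where $\nabla f$ is Lipschitz continuous with constant $L>0$ and $h$ is proper, closed and convex. Familiar instances are $\ell_1$-regularized least squares and smooth minimization over a convex set.

Many methods for (1) combine the BB stepsize [2] with the nonmonotone line search of Grippo et al. [8]. Raydan [15] did so for unconstrained problems, Birgin et al. [3] for convex constraints, and Wright et al. [18] for composite problems in their algorithm SpaRSA. Hager et al. [9] proved an $O(1/k)$ rate for SpaRSA. Huang and Liu [10] proposed a variant that needs one proximal subproblem per iteration. Writing $\phi^*$ for the optimal value, their Theorem 2 states that

$$r_k:=\phi(x^k)-\phi^*\le c/k\tag{2}$$

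if $f$ is convex and the initial level set is bounded. Recently, Qian et al. [14] and Jia and Wang [11] obtained convergence of the iterates, with rates, for such line searches under the Kurdyka-Łojasiewicz (KL) property. A smooth convex function need not have this property [5].

Finer results are available for monotone methods. Lee and Wright [12] proved the rate $o(1/k)$ for the proximal gradient method with convex $f$. Siegel and Wojtowytsch [16] studied the error $e(t)$ of the gradient flow of a convex function with a minimizer. In finite dimension they characterized its decay by $\int\sqrt{-e'(t)}\,dt<\infty$ and deduced that $\liminf t\log^2(t)\,e(t)=0$. Their work is the closest to ours. It rests on the fact that the flow is self-contracted, meaning that the distance to each later point is nonincreasing, and so has finite length [6, 13]. Böhm and Daniilidis [4] showed that proximal gradient iterates are self-contracted when $f$ is convex and the quadratic model majorizes $f$ at each new iterate. Nonmonotone BB steps need not meet this requirement. For objectives that become convex after a change of variables, called hidden convex, an $O(1/k)$ rate for projected gradient steps on a bounded domain appears in [20]; see also [7].

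In this paper we determine the possible rates of the method of [10]. Suppose that the solution set $X^*$ is nonempty and that $\phi$ is convex or hidden convex (Assumption 1 below). We prove that

$$\sum_{k=1}^\infty\sqrt{r_k/k}\le c\left(\operatorname{dist}(x^1,X^*)+\sqrt{r_1}\right).\tag{3}$$

The same bound holds for a nonincreasing majorant of $r_k$. It therefore strengthens (2), while requiring neither convexity of $f$ nor a bounded level set. Conversely, for $n\ge2$, every positive nonincreasing sequence $\{\epsilon_k\}$ with $\sum\sqrt{\epsilon_k/k}<\infty$ is a lower bound for $\{r_k\}$ on some problem satisfying the hypotheses of [10]. The constant in (3) depends on $n$, and our proof does not give a practical value for it.

Section 2 recalls the method and states our assumption. Section 3 proves (3). Section 4 constructs the slow runs, and Section 5 concludes.

**Notations.** We use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbols $\operatorname{dist}$ and $\operatorname{diam}$ refer to this norm.

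## 2 Algorithm

Given $x^k$ and $\alpha_k>0$, the direction $d^k$ is defined by requiring $x^k+d^k$ to minimize

$$Q_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\frac{\alpha_k}{2}\|x-x^k\|^2+h(x).\tag{4}$$

A step length $\lambda$ is acceptable if

$$\phi(x^k+\lambda d^k)\le\max_{0\le j<\min\{k,M\}}\phi(x^{k-j})-\frac\gamma2\lambda\alpha_k\|d^k\|^2.\tag{5}$$

The next parameter is the safeguarded BB quotient

$$\alpha_{k+1}=\min\left\{\alpha_{\max},\max\left\{\alpha_{\min},\frac{\langle x^{k+1}-x^k,\nabla f(x^{k+1})-\nabla f(x^k)\rangle}{\|x^{k+1}-x^k\|^2}\right\}\right\},\tag{6}$$

with $\alpha_{k+1}=\alpha_k$ if $x^{k+1}=x^k$.

**Algorithm 1** (Huang and Liu [10], who take $\alpha_1=1$)

Choose $\rho,\gamma\in(0,1)$, an integer $M\ge1$, numbers $0<\alpha_{\min}\le\alpha_1\le\alpha_{\max}$, and $x^1\in\operatorname{dom}h$. For $k=1,2,\dots$:

1. Compute $d^k$ from (4).
2. Let $\lambda_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (5).
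3. Set $x^{k+1}=x^k+\lambda_kd^k$ and compute $\alpha_{k+1}$ from (6).

Let $\mathcal L=\{x:\phi(x)\le\phi(x^1)\}$. This set may be unbounded.

**Assumption 1** The set $X^*$ is nonempty. There are $\beta\ge1$ and a map $T:\mathcal L\to\mathbb R^n$ such that $T(\mathcal L)$ is convex, $\phi\circ T^{-1}$ is convex on $T(\mathcal L)$, and

$$\|x-y\|\le\|T(x)-T(y)\|\le\beta\|x-y\|,\qquad x,y\in\mathcal L.\tag{7}$$

*Remark 1* If $\phi$ is convex, one can take $T$ to be the identity, whether or not $f$ is convex. For a class of nonconvex examples, let $h=0$ and $f(x)=F(x_1,x_2-\sin x_1)$, where $F$ is convex, has a minimizer, and has a bounded Lipschitz gradient. Then $T(x)=2(x_1,x_2-\sin x_1)$ and $\beta=4$ will do. The algorithm does not use $T$.

## 3 Convergence analysis

Throughout this section, Assumption 1 holds and $\{x^k\}$ is generated by Algorithm 1. The constants $c_1,\dots,c_4$ depend only on $L,\beta,M,\gamma,\rho,\alpha_{\min},\alpha_{\max}$, except that $c_4$ also depends on $n$. We write $r(x)=\phi(x)-\phi^*$ and

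$$R_k=\max_{0\le j<\min\{k,M\}}r_{k-j},\qquad E_k=R_k-R_{k+M},$$

$$\Delta_k=h(x^k)-h(x^k+d^k)-\langle\nabla f(x^k),d^k\rangle.$$

### 3.1 Global convergence analysis

The first lemma collects the properties of the line search. The bound on $\lambda_k$ is as in [10, Lemma 2]. The backward recursion in the proof also appears in [11, Proposition 5.1].

**Lemma 1** *We have $\Delta_k\ge\alpha_k\|d^k\|^2$ and $\lambda_k\ge\bar\lambda:=\min\{1,\rho\alpha_{\min}/L\}$. The sequence $\{R_k\}$ is nonincreasing, so all iterates lie in $\mathcal L$. With $c_1=(1+L/(\gamma\alpha_{\min}))^M$,*

$$R_k-r_k+\lambda_k\Delta_k\le c_1E_k,\qquad\sum_{j\ge k}E_j\le MR_k.\tag{8}$$

*Proof* The inclusion $-\nabla f(x^k)-\alpha_kd^k\in\partial h(x^k+d^k)$ gives $\Delta_k\ge\alpha_k\|d^k\|^2$. Since $\nabla f$ is Lipschitz and $h$ is convex,

$$\phi(x^k+\lambda d^k)\le\phi(x^k)-\lambda\Delta_k+\frac L2\lambda^2\|d^k\|^2,\qquad0\le\lambda\le1.\tag{9}$$

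Thus (5) holds whenever $\lambda\le\min\{1,\alpha_k/L\}$, and $\lambda_k\ge\bar\lambda$. By (5), $r_{k+1}\le R_k$, so $R_{k+1}\le R_k$.

Fix $k$ and put $w_j=R_k-r_j$ for $j\ge k$. By (5), $\frac\gamma2\lambda_j\alpha_j\|d^j\|^2\le w_{j+1}$. Then (9) yields

$$w_j+\lambda_j\Delta_j\le w_{j+1}+\frac L2\lambda_j^2\|d^j\|^2\le\Big(1+\frac L{\gamma\alpha_{\min}}\Big)w_{j+1}.$$

There is $p\in\{k+1,\dots,k+M\}$ with $r_p=R_{k+M}$, that is, $w_p=E_k$. Iterating from $j=k$ to $j=p-1$ gives the first part of (8). The second part follows by telescoping. □

Let $z^k=T(x^k)$. The next proof tests the model along the preimage of a segment, a device familiar from [7, 20].

**Lemma 2** *There is $c_2$ such that, for all $k$ and all $x\in\mathcal L$,*

$$\|z^{k+1}-z^k\|\le c_2\sqrt{E_k},\tag{10}$$

$$R_k-r(x)\le c_2\sqrt{E_k}\left(\sqrt{E_k}+\|T(x)-z^k\|\right).\tag{11}$$

*Proof* Lemma 1 gives $\|x^{k+1}-x^k\|^2\le\lambda_k\Delta_k/\alpha_{\min}\le c_1E_k/\alpha_{\min}$. Together with (7), this proves (10).

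Let $t=\|T(x)-z^k\|$ and $H=(L+\alpha_{\max})/2$. For $\theta\in(0,1]$ put $x_\theta=T^{-1}((1-\theta)z^k+\theta T(x))$. Then $\|x_\theta-x^k\|\le\theta t$, and

$$\phi(x^k)-\Delta_k\le Q_k(x^k+d^k)\le Q_k(x_\theta)\le\phi(x_\theta)+H\theta^2t^2\le(1-\theta)\phi(x^k)+\theta\phi(x)+H\theta^2t^2.$$

Combining this with (8), we get

$$\theta(R_k-r(x))\le R_k-r_k+\Delta_k+H\theta^2t^2\le c_1E_k/\bar\lambda+H\theta^2t^2.$$

If $E_k>0$, take $\theta=\sqrt{E_k}/(\sqrt{E_k}+t)$, so that $\theta^2t^2\le E_k$. This gives (11) for any $c_2\ge c_1/\bar\lambda+H$. If $E_k=0$, divide by $\theta$ and let $\theta\to0$. □

The iterates need not be self-contracted, so the length estimates of [4, 6] do not apply. We use two geometric lemmas instead, both independent of the algorithm.

Let $K\ge1$ and $\kappa\ge0$. Consider points $y_0,\dots,y_N$ with $N\ge1$, together with weights $\ell_i>0$ and vectors $u_i$ with $\|u_i\|\le1$ for $0\le i<N$. Put

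$$g_i(y)=\ell_i+\langle u_i,y-y_i\rangle,\qquad\ell(i,j)=\ell_i+\dots+\ell_{j-1}.$$

We call these data a *$(K,\kappa)$-chain* if

$$\|y_{i+1}-y_i\|\le K\ell_i,\qquad g_i(y_j)\le\kappa\,\ell(i,j)\qquad(0\le i<j\le N).\tag{12}$$

Any consecutive part of a chain is again a chain.

In the following proof, Step 2 is the mean width argument of Manselli and Pucci [13] and Daniilidis et al. [6]. Induction on the dimension was used for self-contracted curves in normed spaces by Stepanov and Teplitskaya [17].

**Lemma 3** *For each $K\ge1$ and $n\ge0$ there are $\kappa_n\in(0,1/2]$ and $P_n\ge1$ such that every $(K,\kappa_n)$-chain in $\mathbb R^n$ satisfies*

$$\ell(0,N)\le P_n\max_{i<N}g_i(y_0).\tag{13}$$

*Proof* For $n=0$ take $\kappa_0=1/2$ and $P_0=1$. There are no chains in this case, because (12) would give $\ell_0\le\ell_0/2$.

Let $n\ge1$, assume the result for $n-1$, and set

$$P'=2P_{n-1},\qquad\sigma=\kappa_{n-1}/(KP').$$

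Until Step 4, "chain" means a $(K,\kappa_{n-1}/2)$-chain in $\mathbb R^n$. For every chain and every unit vector $w$,

$$\max_{i<N}|\langle u_i,w\rangle|\le\sigma\quad\Longrightarrow\quad\ell(0,N)\le P'\max_{i<N}g_i(y_0).\tag{14}$$

Indeed, project all $y_i$ and $u_i$ onto $w^\perp$ and keep the weights. Each $g_i(y_j)$ changes by at most $\sigma\|y_j-y_i\|$. Since $\sigma K\le\kappa_{n-1}/2$, the result is a $(K,\kappa_{n-1})$-chain. Hence $\ell(0,N)\le P_{n-1}(\max_ig_i(y_0)+\sigma K\ell(0,N))$. As $P_{n-1}\sigma K\le1/2$, (14) follows.

*Step 1.* We claim that there is $\zeta\in(0,1)$ with the following property. If a chain satisfies

$$g_i(y_j)\le\zeta\|y_j-y_i\|\qquad(i<j),\tag{15}$$

then some unit vector $w$ satisfies $\langle w,y_j-y_0\rangle\ge\zeta\|y_j-y_0\|$ for all $j$.

Condition (15) implies $\|y_j-y_i\|\ge\ell_i/2>0$ for $i<j$. Translate so that $y_0=0$, and let $e_j=y_j/\|y_j\|$ for $j\ge1$. By separation, it suffices to show that the convex hull of the $e_j$ has distance at least $\zeta$ from $0$.

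Suppose that no $\zeta$ works, and take counterexamples with $\zeta\to0$. By Carathéodory's theorem, each has a convex combination of at most $n+1$ vectors $e_j$ with norm less than $\zeta$. Pass to a subsequence along which the coefficients converge. Delete those that tend to zero, and enlarge $\zeta$ by their sum. We obtain a fixed $\mu\in(0,1]$ and, for arbitrarily small $\zeta$, a chain satisfying (15) and a nonempty index set $S$ with

$$\mu_j\ge\mu\ \ (j\in S),\qquad\sum_{j\in S}\mu_j\le1,\qquad\Big\|\sum_{j\in S}\mu_je_j\Big\|\le\zeta.$$

Let $s\in S$ minimize $\|y_j\|$ over $S$, and put $\theta=\mu\sigma/2$. Let $p$ be the first index with $\|y_p\|>\theta\|y_s\|$, so that $1\le p\le\min S$. For $i<p$ and $j\in S$ we have $\|y_j-y_i\|\le2\|y_j\|$ and $g_i(0)\ge-\theta\|y_s\|$. Hence (15) gives

$$\langle u_i,e_j\rangle\le2\zeta-\frac{g_i(0)}{\|y_j\|}\le2\zeta+\theta.\tag{16}$$

Using (16) for $j\ne s$ and the bound on $\|\sum\mu_je_j\|$, we get $\mu_s\langle u_i,e_s\rangle\ge-3\zeta-\theta$. Thus $|\langle u_i,e_s\rangle|\le(3\zeta+\theta)/\mu\le\sigma$ for all $i<p$, once $3\zeta\le\theta$.

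By (14) applied to $y_0,\dots,y_p$, some $i<p$ satisfies $g_i(0)\ge\ell(0,p)/P'\ge\theta\|y_s\|/(KP')$. For this $i$, the first inequality in (16) gives

$$-\zeta\le\sum_{j\in S}\mu_j\langle u_i,e_j\rangle\le2\zeta-\frac{\mu\theta}{KP'}.$$

This is false for small $\zeta$, which proves the claim. We now fix $\zeta$ as in the claim.

*Step 2.* There is $\Gamma$ such that every chain satisfying (15) has

$$\ell(0,N)\le\Gamma\operatorname{diam}\{y_0,\dots,y_N\}.\tag{17}$$

Apply Step 1 to $y_i,\dots,y_N$ and call the resulting vector $w_i$. For a unit vector $w$, let $m_i(w)=\min_{j\ge i}\langle w,y_j\rangle$. This quantity is nondecreasing in $i$, and its total increase is at most the diameter. If $\|w-w_i\|\le\zeta/2$, then

$$\langle w,y_j-y_i\rangle\ge\frac\zeta2\|y_j-y_i\|\ge\frac{\zeta\ell_i}4\qquad(j>i),$$

so $m_{i+1}(w)-m_i(w)\ge\zeta\ell_i/4$. Such $w$ form a cap of normalized measure $\omega=\omega(n,\zeta)>0$ in the unit sphere. Averaging over the sphere and summing over $i$ gives (17) with $\Gamma=4/(\zeta\omega)$.

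*Step 3.* Put

$$\Gamma'=\Gamma+2,\qquad\vartheta=\frac\sigma{6K\Gamma'},\qquad\xi=\frac\vartheta{8KP'}.$$

Let $J$ be the largest number of points in the unit ball with mutual distances greater than $\xi$, and set $P_n=\xi^{-J}$. We show that (13) holds for each chain that is also a $(K,\xi)$-chain and satisfies

$$\ell(0,j)\le\Gamma'\operatorname{diam}\{y_0,\dots,y_j\}\qquad(1\le j\le N).\tag{18}$$

Let $y_0=0$ and $G=\max_ig_i(0)\ge\ell_0>0$. Suppose that $\ell(0,N)>G\xi^{-J}$. For $0\le t\le J$, let $j_t$ be the first index with $\ell(0,j_t)>G\xi^{-t}$, and let $U_t=\{u_i:i<j_t\}$. These sets are nonempty and increasing. By the choice of $J$, there is $t<J$ such that each point of $U_{t+1}$ lies within $\xi$ of $U_t$. Write $p=j_t$, $q=j_{t+1}$ and $\tau=G\xi^{-t-1}$. Then

$$G\le\xi\tau,\qquad\|y_j\|\le K\xi\tau\ \ (j<p),\qquad\|y_j\|\le K\tau\ \ (j<q).$$

For $i<p$ and $j<q$ we have $\langle u_i,y_j\rangle\le2K\xi\tau$. This is clear if $j<p$. Otherwise it follows from (12), which gives $\langle u_i,y_j\rangle\le\langle u_i,y_i\rangle+\xi\tau$. By the choice of $t$, we deduce that $\langle u_i,y_j\rangle\le3K\xi\tau$ for all $i,j<q$.

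Now $g_i(y_j)=g_i(0)+\langle u_i,y_j\rangle$ and $g_i(y_i)=\ell_i>0$. Therefore, for all $i,j<q$,

$$g_i(y_j)\le4K\xi\tau=\frac{\vartheta\tau}{2P'},\qquad\ell_i\le\vartheta\tau,\qquad|\langle u_i,y_i\rangle|\le\vartheta\tau.\tag{19}$$

Since $\ell(0,q)>\tau$, (18) gives an index $s\le q$ with $\|y_s\|\ge\tau/(2\Gamma')$. Enlarging an interval around $s$ one step at a time, we find $0\le a\le s\le b\le q$ with $\vartheta\tau\le\ell(a,b)\le2\vartheta\tau$. For $a\le i<b$,

$$|\langle u_i,y_s\rangle|\le|\langle u_i,y_i\rangle|+K\ell(a,b)\le3K\vartheta\tau\le\sigma\|y_s\|.$$

So (14) applies to $y_a,\dots,y_b$. Together with (19), it gives $\ell(a,b)\le\vartheta\tau/2$, a contradiction.

*Step 4.* Set $\kappa_n=\min\{\kappa_{n-1}/2,\ \xi,\ \zeta/(2P_n)\}$. We prove (13) for all $(K,\kappa_n)$-chains by induction on $N$. The case $N=1$ holds because $g_0(y_0)=\ell_0$.

Let $N\ge2$ and $1\le i<j\le N$. By the induction hypothesis, there is $t$ with $i\le t<j$ such that

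$$\ell(i,j)\le P_ng_t(y_i)\le P_n\big(g_t(y_j)+\|y_j-y_i\|\big)\le\tfrac12\ell(i,j)+P_n\|y_j-y_i\|.$$

Hence $g_i(y_j)\le2\kappa_nP_n\|y_j-y_i\|\le\zeta\|y_j-y_i\|$. By Step 2, $\ell(1,j)\le\Gamma\operatorname{diam}\{y_1,\dots,y_j\}$. Moreover, (12) gives $\ell_0\le2\|y_1-y_0\|$. Thus (18) holds, and Step 3 yields (13). □

**Lemma 4** *Let $C_0\supseteq C_1\supseteq\cdots$ be convex subsets of a Euclidean space with a common point $z$, and let $K\ge1$. Suppose that, for all $m\ge0$,*

$$y_m\in C_m,\qquad\delta_m:=\operatorname{dist}(y_m,C_{m+2})>0,\qquad\|y_{m+1}-y_m\|\le K\delta_m.$$

*Then $\sum_m\delta_m\le C\|y_0-z\|$, where $C$ depends only on $K$ and the dimension.*

*Proof* Call $m$ regular if $\delta_{m+1}\le(2K+1)\delta_m$. Since $\delta_m\le\|y_m-z\|\le(K+1)^m\|y_0-z\|$, there are infinitely many regular indices. Starting from $m_0=0$, let $p_i$ be the first regular index with $p_i\ge m_i$, and put $m_{i+1}=p_i+2$.

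Summing a geometric series gives $\sum_{m_i\le m<p_i}\delta_m\le\delta_{p_i}/(2K)$. Thus $\|y_{m_i}-y_{p_i}\|\le\delta_{p_i}/2$, and

$$\ell_i:=\operatorname{dist}(y_{m_i},C_{m_{i+1}})\ge\frac{\delta_{p_i}}2,\qquad\sum_{m_i\le m<m_{i+1}}\delta_m\le\Big(2K+\frac52\Big)\delta_{p_i}\le9K\ell_i.$$

Let $u_i$ be the unit vector pointing to $y_{m_i}$ from its projection onto the closure of $C_{m_{i+1}}$. Then $g_i(y)=\ell_i+\langle u_i,y-y_{m_i}\rangle$ is nonpositive on $C_{m_{i+1}}$. Hence $y_{m_0},\dots,y_{m_N}$ form a $(9K^2,0)$-chain for each $N$. Also $g_i(y_0)\le g_i(z)+\|y_0-z\|\le\|y_0-z\|$. Apply Lemma 3 and let $N\to\infty$. □

We return to Algorithm 1. If $r_1=0$, then all $R_k$ vanish and the iterates are constant by (10). So suppose that $r_1>0$, and divide the run into stages:

$$\eta_m=4^{-m}r_1,\qquad I_m=\{k:\eta_{m+1}<R_k\le\eta_m\},\qquad N_m=|I_m|\qquad(m\ge0).$$

A stage may be empty. An index outside all stages has $R_k=E_k=0$. By (8),

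$$\sum_{k\in I_m}E_k\le M\eta_m.\tag{20}$$

**Lemma 5** *Every $N_m$ is finite, and there is $c_4$ such that*

$$\sum_{m=0}^\infty\sqrt{N_m\eta_m}\le c_4\left(\operatorname{dist}(x^1,X^*)+\sqrt{r_1}\right).\tag{21}$$

*Proof* Consider the sets

$$C_m=T(\{x:r(x)\le\eta_m\})\times[0,\sqrt{\eta_m}]\subset\mathbb R^{n+1}.$$

They are convex and nested, and they contain $(T(x^*),0)$ for every $x^*\in X^*$.

Let $k_m$ be the first index with $R_k\le\eta_m$. We have $k_0=1$. Suppose inductively that $k_m$ exists, and define

$$y_m=(z^{k_m},\sqrt{\eta_m})\in C_m,\qquad D_k=\operatorname{dist}\big((z^k,\sqrt{\eta_m}),C_{m+2}\big),\qquad\delta_m=D_{k_m}.$$

The last coordinate shows that $D_k\ge\frac34\sqrt{\eta_m}$. For $k\in I_m$ we therefore have $\sqrt{E_k}\le\frac43D_k$. Applying (11) to the points $x$ with $r(x)\le\eta_{m+2}$ gives $\frac3{16}\eta_m\le\frac73c_2\sqrt{E_k}D_k$. Hence

$$\eta_m\le13c_2\sqrt{E_k}\,D_k,\qquad k\in I_m.\tag{22}$$

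By (10) and (22),

$$D_{k+1}\le D_k+c_2\sqrt{E_k}\le\big(1+13c_2^2E_k/\eta_m\big)D_k,\qquad k\in I_m.$$

In view of (20), $D_k\le\exp(13c_2^2M)\,\delta_m$ throughout $I_m$. With $c_3=13c_2\exp(13c_2^2M)$, inequality (22) now gives $E_k\ge\eta_m^2/(c_3\delta_m)^2$ on $I_m$. Using (20) again, we obtain

$$\sqrt{N_m\eta_m}\le\sqrt M\,c_3\delta_m.\tag{23}$$

In particular, $N_m$ is finite and $k_{m+1}=k_m+N_m$ exists.

By (10), (20) and the Cauchy-Schwarz inequality,

$$\sum_{k\in I_m}\|z^{k+1}-z^k\|\le c_2\sqrt{MN_m\eta_m}\le Mc_2c_3\delta_m.\tag{24}$$

Since $\sqrt{\eta_m}-\sqrt{\eta_{m+1}}\le\delta_m$, it follows that $\|y_{m+1}-y_m\|\le(Mc_2c_3+1)\delta_m$. Lemma 4 then gives $\sum_m\delta_m\le C(\beta\|x^1-x^*\|+\sqrt{r_1})$ for every $x^*\in X^*$. Together with (23), this proves (21). □

Convergence of the iterates is a by-product.

**Theorem 1** *Under Assumption 1, the sequence $\{x^k\}$ generated by Algorithm 1 converges to a minimizer of $\phi$.*

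*Proof* By (7), (21) and the first inequality in (24), $\sum_k\|x^{k+1}-x^k\|<\infty$. All stages are finite, so $R_k\to0$. As $\phi$ is lower semicontinuous, the limit lies in $X^*$. □

### 3.2 Rate of convergence

We can now prove the main result.

**Theorem 2** *Under Assumption 1, the sequence generated by Algorithm 1 satisfies*

$$\sum_{k=1}^\infty\sqrt{\frac{\phi(x^k)-\phi^*}k}\le\sum_{k=1}^\infty\sqrt{\frac{R_k}k}\le c\left(\operatorname{dist}(x^1,X^*)+\sqrt{\phi(x^1)-\phi^*}\right),$$

*where $c$ depends only on $n,L,\beta,M,\gamma,\rho,\alpha_{\min}$ and $\alpha_{\max}$.*

*Proof* We may assume that $r_1>0$. For each $m$,

$$\sum_{k\in I_m}\sqrt{R_k/k}\le\sqrt{\eta_m}\sum_{j=1}^{N_m}j^{-1/2}\le2\sqrt{N_m\eta_m}.$$

Sum over $m$ and use (21). □

**Corollary 1** *Under Assumption 1, the following hold.*

*(i) For all $k$, $r_k\le c^2(\operatorname{dist}(x^1,X^*)+\sqrt{r_1})^2/k$. Moreover, $kr_k\to0$.*

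*(ii) There is a set $\mathcal E\subset\{2,3,\dots\}$ with $\sum_{k\in\mathcal E}1/(k\log k)<\infty$ such that $k\log^2(k)\,r_k\to0$ as $k\to\infty$ outside $\mathcal E$. In particular, $\mathcal E$ has logarithmic density zero, that is, $\sum_{k\in\mathcal E,\,k\le N}1/k=o(\log N)$.*

*Proof* Since $\{R_k\}$ is nonincreasing,

$$\sqrt{kR_k}\le\sum_{j\le k}\sqrt{R_j/j},\qquad\tfrac12\sqrt{kR_k}\le\sum_{k/2\le j\le k}\sqrt{R_j/j}.$$

These inequalities and Theorem 2 give (i).

Because the series converges, there are positive $\theta_k\to0$ with $\sum\theta_k^{-1}\sqrt{R_k/k}<\infty$. Let $\mathcal E=\{k\ge2:\sqrt{kR_k}\log k>\theta_k\}$. On $\mathcal E$ we have $1/(k\log k)<\theta_k^{-1}\sqrt{R_k/k}$. Outside $\mathcal E$ we have $k\log^2(k)\,r_k\le\theta_k^2$. The statement on density follows from Kronecker's lemma. □

*Remark 2* The stage estimate also recovers the R-linear rate of [10, Theorem 3]. Suppose in addition that $r(x)\ge\mu\operatorname{dist}(x,X^*)^2$ on $\mathcal L$ for some $\mu>0$. Then $\delta_m\le(1+\beta/\sqrt\mu)\sqrt{\eta_m}$. By (23), all $N_m$ are at most some $\bar N$, and so $r_k\le4^{1-k/\bar N}r_1$.

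*Remark 3* The proofs use (6) only through the bounds on $\alpha_k$, and the backtracking rule only through (5) and the bounds on $\lambda_k$. SpaRSA [18] keeps $\lambda_k=1$ and multiplies $\alpha_k$ by a fixed factor until (5) holds. By (9), this happens at the latest when $\alpha_k\ge L$. Thus Theorems 1 and 2 hold for SpaRSA under the same assumptions, with a constant that also depends on that factor.

## 4 Worst-case examples

We now show that Theorem 2 is exact, even under the stronger hypotheses of [10]. The construction is a nonquadratic version of the zigzag orbit of steepest descent [1]. For the BB method on quadratics, orbits supported on the two extreme eigenvalues give the sharp linear rate of Yang and Yuan [19]. Prescribing the derivative along the intended trajectory parallels [16, Lemma 2.7].

**Theorem 3** *Let $n\ge2$ and fix the parameters of Algorithm 1. Let $\{\epsilon_k\}$ be positive and nonincreasing, with $\sum_k\sqrt{\epsilon_k/k}<\infty$. Then there are a strictly convex coercive function $f$ with $2\alpha_1$-Lipschitz gradient and a point $x^1$ such that, with $h=0$,*

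$$\phi(x^k)-\phi^*\ge\epsilon_k\qquad\text{for all }k\ge1.$$

*In this run every $\lambda_k$ equals $1$, and every BB quotient equals $\alpha_1$ before safeguarding.*

*Proof* It suffices to treat $n=2$. Each further coordinate can be given the term $\alpha_1x_i^2/2$ and the initial value $0$.

For $m\ge0$ and $k\ge1$, put

$$q_m=1-2^{-m-2},\qquad t_m=\sqrt{2^{1-m}\epsilon_{2^m}/\alpha_1},\qquad b_k=\sum_{m\ge0}t_mq_m^k.$$

By Cauchy's condensation test, $\sum_kb_k\le\sum_m2^{m+2}t_m<\infty$. The sequence $\{b_k\}$ is positive, strictly decreasing and convex. The Cauchy-Schwarz inequality gives $b_{k+1}^2\le b_kb_{k+2}$. Set

$$a_k=b_k+b_{k+1},\qquad v_k=\sum_{j\ge k}a_j.$$

Both sequences decrease strictly to zero.

Define even functions $\psi$ and $\chi$, vanishing at $0$, by

$$\psi'(0)=\chi'(0)=0,\qquad\psi'(v_k)=\chi'(b_k)=a_k.$$

Each derivative is taken to be affine between consecutive nodes, with slope $1$ beyond the largest node. Both derivatives are continuous at $0$. Between nodes, their slopes are respectively

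$$\frac{a_k-a_{k+1}}{a_k}\in(0,1),\qquad1+\frac{b_{k+1}-b_{k+2}}{b_k-b_{k+1}}\in(1,2].$$

Hence $f(v,w)=\alpha_1(\psi(v)+\chi(w))$ is strictly convex and coercive, its gradient is $2\alpha_1$-Lipschitz, and its minimum is $0$.

Take $x^1=(v_1,-b_1)$. We show by induction that $x^k=(v_k,(-1)^kb_k)$ and $\alpha_k=\alpha_1$. If this holds for $k$, then

$$\nabla f(x^k)=\alpha_1a_k\big(1,(-1)^k\big)=-\alpha_1d^k,\qquad x^k+d^k=\big(v_{k+1},(-1)^{k+1}b_{k+1}\big).$$

Integrating the affine pieces of $\psi'$ and $\chi'$ gives

$$\begin{aligned}f(x^k)-f(x^k+d^k)&=\alpha_1\frac{a_k+a_{k+1}}2\,(a_k+b_k-b_{k+1})\\&=\alpha_1b_k(b_k+2b_{k+1}+b_{k+2})\ge\alpha_1a_k^2=\frac{\alpha_1}2\|d^k\|^2.\end{aligned}\tag{25}$$

So the unit step is accepted. The gradient $\nabla f(x^{k+1})$ is orthogonal to $d^k$, and therefore the quotient in (6) equals $\alpha_1$. This completes the induction.

Finally, let $2^m\le k<2^{m+1}$. For $j<2^{m+2}$ we have $a_j\ge2b_{j+1}\ge2t_mq_m^{2^{m+2}}\ge t_m/2$. By (25),

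$$r_k\ge\alpha_1\sum_{j=2^{m+1}}^{2^{m+2}-1}a_j^2\ge\alpha_12^{m-1}t_m^2=\epsilon_{2^m}\ge\epsilon_k.\qquad\square$$

Theorems 2 and 3 together give an exact criterion.

**Corollary 2** *Let $n\ge2$, fix the parameters of Algorithm 1, and let $\{\epsilon_k\}$ be positive and nonincreasing. Then $\liminf_kr_k/\epsilon_k=0$ for every run satisfying Assumption 1 if and only if $\sum_k\sqrt{\epsilon_k/k}=\infty$.*

*Proof* If the series diverges, a positive lower limit would contradict Theorem 2. If it converges, Theorem 3 gives a run with $r_k/\epsilon_k\ge1$ for all $k$. □

*Remark 4* For $n\ge2$, both rates in Corollary 1 are sharp. Taking $\epsilon_k=1/(k\log^{2+t}(k+1))$ with $t>0$ shows that the exponent $2$ cannot be raised.

The exceptional set cannot be removed either, as the following adaptation of [16, Example 2.9] shows. Given $\omega_k\to\infty$, choose $k_1<k_2<\cdots$ with $\omega_{k_i}\ge8^i$, and let $\epsilon_k=\sum_{i:\,k_i\ge k}4^{-i}/k_i$. Then

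$$\sum_k\sqrt{\epsilon_k/k}\le\sum_i2^{-i}k_i^{-1/2}\sum_{k\le k_i}k^{-1/2}\le2.$$

Theorem 3 gives a run with $k_i\omega_{k_i}r_{k_i}\ge2^i$. So no rate $O(1/(k\omega_k))$ holds along the whole sequence for all problems.

*Remark 5* The constant in Theorem 2 must depend on $n$. Let $n=2p$, $h=0$, $q_m=1-2^{-m-1}$, and

$$f=\frac{\alpha_1}2\sum_{m=1}^p\big((1-q_m)v_m^2+(1+q_m)w_m^2\big).$$

Start at $v_m=1$ and $w_m=(1-q_m)/(1+q_m)$. A unit step with parameter $\alpha_1$ maps $(v_m,w_m)$ to $(q_mv_m,-q_mw_m)$. Consecutive gradients are then orthogonal, so the step decreases $f$ by $\frac{\alpha_1}2\|d^k\|^2$. As before, $\lambda_k=1$ and $\alpha_k=\alpha_1$ for all $k$.

For $1\le m\le p$ and $2^{m-1}<k\le2^m$ we have $r_k\ge\frac{\alpha_1}2(1-q_m)q_m^{2k-2}\ge\alpha_12^{-m-4}$. Hence $\sum_k\sqrt{r_k/k}\ge p\sqrt{\alpha_1}/8$. On the other hand, $\operatorname{dist}(x^1,X^*)\le\sqrt{2p}$ and $r_1\le\alpha_1$. Thus, for $L=2\alpha_1$, the constant grows at least like $\sqrt n$.

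## 5 Conclusion

For convex and hidden convex objectives with a minimizer, the errors of the method of Huang and Liu satisfy $\sum\sqrt{r_k/k}<\infty$. This strengthens their $O(1/k)$ theorem and removes both the convexity of the smooth term and the boundedness of the level set. In dimension at least two, the condition describes exactly which nonincreasing sequences can be lower bounds for the errors. The best constant remains undetermined: our upper bound depends on the dimension through a compactness argument, while our lower bound grows like $\sqrt n$.
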